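# An Elementary Proof of Portnoy's Central Limit Theorem for Nondiscrete Regression Scores

Claude

*Autonomous unpublished manuscript*

In a linear model with $p$ parameters and $n$ i.i.d. errors $R_i$, the leading term of a normalized $M$-estimator is $W=\sigma^{-1}(X'X)^{-1/2}\sum x_i\psi(R_i)$, where $\sigma^2=\operatorname{Var}\psi(R)$. Portnoy obtained a normal approximation for $W$ when $p^{3/2}\log^2 n/n\to0$, using Fourier inversion and five conditions on the design. We give a short proof by Taylor expansion. Suppose that Portnoy's conditions on $\psi$ and the errors hold, that $\psi(R)$ is not discrete, and that the leverages are $O(p/n)$. Then the total variation distance from $W$ to the standard normal law is $O(p^{3/2}\log^2 n/n)$. Discrete $\psi(R)$ must be excluded, since in that case the original statement is false as printed.

## 1. INTRODUCTION

For general sums of $n$ independent vectors in $\mathbb R^p$, normal approximation requires $p^2/n\to0$; see Portnoy [10] and, for sharp bounds over convex sets, Zhilova [12]. The sums arising in robust regression are special, because each summand is a fixed vector times a scalar variable. Portnoy [11] used this structure to allow $p$ to be nearly as large as $n^{2/3}$, and applied the result to $M$-estimators in [9].

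His proof tilts the distribution exponentially and inverts a characteristic function in $\mathbb R^p$. Two of the resulting integral estimates become hypotheses on the design, and about half of [11] is spent verifying the design hypotheses for random regressors. We know of no other proof. The bound of [12] is of order at least $p/\sqrt n$ for these sums. The entropy bound of Bubeck and Ganguly [4] is designed for such sums, but it assumes a spectral gap and also needs $p^2/n\to0$.

The proof below uses Taylor's formula, the Cauchy–Schwarz inequality and one fourth moment calculation. It needs only a bound on the leverages, and it gives a rate that is uniform over all Borel sets.

Let $Y_i=x_i'\beta+R_i$ for $i=1,\dots,n$, where the $R_i$ are i.i.d. copies of $R$ and the matrix $X$ with rows $x_i'$ has rank $p$. The odd function $\psi$ and the law of $R$ are fixed, with $0<\sigma^2=\operatorname{Var}\psi(R)<\infty$, while $p$ and $X$ vary with $n$. The design is nonrandom unless we say otherwise. Put

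$$
y_i=(X'X)^{-1/2}x_i,\qquad \xi_i=\psi(R_i)/\sigma,\qquad W=\sum_{i=1}^n y_i\xi_i ,
$$

and let $Z\sim N_p(0,I)$. Write $h_{ij}=y_i'y_j$, and let $h=\max_i h_{ii}$ be the largest leverage. Since $\sum y_iy_i'=I$,

$$
\sum_i h_{ii}=\sum_{i,j}h_{ij}^2=p,\qquad |h_{ij}|\le h. \tag{1.1}
$$

Consequently,

$$
Q:=\sum_{i,j}h_{ij}^4\le ph^2,\qquad \sum_i h_{ii}^3\le ph^2. \tag{1.2}
$$

We keep the labels of [11] for its conditions.

**(N)** $p^{3/2}\log^2n/n\to0$ and $p^2/n\to\infty$.

**(P)** $R$ has an even differentiable density $g$, and $\psi(R)$ has a finite moment generating function near zero. For some $d>0$ there are odd, twice differentiable functions $\psi_n$ with $\sup|\psi-\psi_n|\le n^{-d-1}$ such that:

- $g/\psi_n'$ is bounded by a constant times a power of $n$, and its derivative changes sign at most $M$ times, where $M$ does not depend on $n$;
- $\psi_n$ is constant on no interval, $\psi_n(R)$ has a finite moment generating function near zero, and $e^{a\psi_n}g/\psi_n'$ vanishes at $\pm\infty$ for small $a$.

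The second item is not needed for our proof.

There are five design conditions, (X1)–(X5), in [11]. Condition (X1) says that the eigenvalues of $X'X$ are of exact order $n$. Condition (X2) concerns the $h_{ij}$, and under (N) it gives

$$
h=O(p/n). \tag{1.3}
$$

Condition (X3) is a counting bound, and (X4) and (X5) are the integral estimates mentioned above. Of all these, our proof uses only (1.3). The random design of [11] is the following.

**(XD)** $x_i=s_i^{1/2}z_i$, where the $z_i$ are i.i.d. $N_p(0,I)$ and the $s_i$ are i.i.d. with mean one and values in a fixed interval $[s_-,s_+]\subset(0,\infty)$. The $s_i$, the $z_i$ and the errors are independent.

Theorem 2.1 of [11] asserts that, under (N), (P) and (X1)–(X5),

$$
P\{W\in A_n\}-P\{Z\in A_n\}\to0 \tag{1.4}
$$

whenever, for some $\varepsilon_n=O(n^{-d})$ with $d>0$,

$$
P\{Z\in A_n(\varepsilon_n)\setminus A_n\}\to0,\quad\text{and likewise for the complements }A_n^c. \tag{1.5}
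$$

Here $A(\varepsilon)$ is the $\varepsilon$-neighborhood of $A$.

**Remark.** Read literally, (P) allows $\psi(R)$ to be discrete, that is, concentrated on a countable set. The proof of Proposition 3.1 shows that this happens only when $\psi$ is constant on every interval on which $g>0$. It therefore cannot happen if $\{g>0\}$ is an interval, or if one can take $\psi_n=\psi$. When it does happen, the assertion above fails for every design (Proposition 3.3). Thus we prove the theorem of [11] for exactly those pairs $(\psi,g)$ for which it is true as stated. Atoms, such as those produced by Huber's $\psi$, are allowed.

The proof divides the observations into two groups. Up to a small error, the sum over the first group contains a normal component with covariance of order $I/\log n$. This component provides enough smoothing to replace the second group by normal variables. The second group then provides the smoothing needed to replace the first. In each replacement the fourth order Taylor terms are added before they are estimated. This gives $Q^{1/2}=O(p^{3/2}/n)$, whereas separate estimates would give $\sum h_{ii}^2\ge p^2/n$.

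Each of these devices has precedents. The replacement method is Lindeberg's [8]. We use the Bernoulli interpolation form found in Knowles and Yin [7]; see also Deng and Zhang [5] and Aronow and Lopatto [1]. Hermite orthogonality is used to control derivative tensors by Bonis [3] and Fathi [6]. Splitting off a smooth part of a distribution is a standard route to total variation limits, as in Bally and Caramellino [2]. Zhilova [12] uses a random partition into two blocks that smooth each other, as well as a Lindeberg bound in total variation after Gaussian convolution. The contribution here is to combine these ideas so that they work when $p^2/n\to\infty$.

Section 2 contains the theorem and its proof. Section 3 treats conditions (P) and (XD) and the discrete case.

## 2. THE NORMAL APPROXIMATION FOR $W$

Let $\Delta(U,V)=\sup_A|P\{U\in A\}-P\{V\in A\}|$, the supremum being over Borel sets. Adding a common independent vector to $U$ and $V$ does not increase $\Delta$. Inequalities between symmetric matrices refer to the positive semidefinite order, and the matrix norm is the operator norm. The letter $C$ denotes constants depending only on the law of $\xi_1$.

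**Theorem 2.1.** *Assume (P), and suppose that $\psi(R)$ is not discrete. Then, for every $n\ge3$ and every design of rank $p$,*

$$
\Delta(W,Z)\le C\left(Q^{1/2}\log^2n+ph^2\log^3n+\frac1n\right). \tag{2.1}
$$

*If $h=O(p/n)$, it follows that*

$$
\Delta(W,Z)=O\!\left(p^{3/2}\log^2n/n\right). \tag{2.2}
$$

*In particular, if (N) and (X2) also hold, then (1.4) holds for every sequence of Borel sets $A_n$.*

**Corollary.** *Assume (N), (P) and (XD), and suppose that $\psi(R)$ is not discrete. Then $\Delta(W,Z)\to0$ under the joint distribution of the design and the errors.*

The corollary is proved after Proposition 3.2.

**Proof of Theorem 2.1.** The law $\mu$ of $\xi_1$ is symmetric, with variance one and a finite sixth moment. By Proposition 3.1 there are $a\in\mathbb R$, $c>0$ and $0<r\le1$ such that

$$
\mu(E)\ge c|E|\quad\text{for all Borel }E\subset[a-2r,a+2r], \tag{2.3}
$$

where $|E|$ is Lebesgue measure. We use no other property of $\mu$.

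We may assume that $768ph^2<1$, since otherwise (2.1) is trivial. Apply Lemma 2.2 to the full index set, with $\delta=1/2$ and $x=1/4$. It shows that some set $S$ satisfies $\|\sum_{i\in S}y_iy_i'-I/2\|\le1/4$. If $T$ is the complement of $S$, then

$$
\sum_{i\in S}y_iy_i'\ge I/4,\qquad \sum_{i\in T}y_iy_i'\ge I/4. \tag{2.4}
$$

Let $G_1,\dots,G_n$ be i.i.d. standard normal variables, independent of the $\xi_i$. Put $W_S=\sum_{i\in S}y_i\xi_i$ and $N_S=\sum_{i\in S}y_iG_i$, and define $W_T$ and $N_T$ in the same way. Then $W=W_S+W_T$, while $N_S+N_T$ has the law of $Z$.

Lemma 2.3 provides $\tau>0$, with $\tau^2\le1/4$ and $\tau^{-2}=C\log n$, and a vector $V$ independent of $Z$, such that

$$
\Delta(W_S,\,V+\tau Z)\le\epsilon:=C(ph^2+1/n).
$$

Take $(V,Z)$ independent of all the $\xi_i$ and $G_i$. Substituting $V+\tau Z$ for $W_S$ in both arguments, and then dropping $V$, gives

$$
\Delta(W_S+W_T,\;W_S+N_T)\le2\epsilon+\Delta(\tau Z+W_T,\;\tau Z+N_T). \tag{2.5}
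$$

By (2.4), $N_T$ is distributed as $\tau Z$ plus an independent normal vector. Hence

$$
\Delta(W_S+N_T,\;N_S+N_T)\le\Delta(\tau Z+W_S,\;\tau Z+N_S). \tag{2.6}
$$

By Lemma 2.1 with $v_i=y_i/\tau$, and by (1.2), the last distance in each of (2.5) and (2.6) is at most

$$
C\left(\tau^{-4}Q^{1/2}+\tau^{-6}ph^2\right).
$$

Adding (2.5) and (2.6) proves (2.1).

Finally, let $\rho=p^{3/2}\log^2n/n$. If $h=O(p/n)$, then by (1.2) the right side of (2.1) is $O(\rho+\rho^2)$. Since $\Delta\le1$, this proves (2.2). ∎

**Lemma 2.1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and symmetric, with variance one and a finite sixth moment. Let $G_1,\dots,G_m$ be standard normal, and suppose that these variables and $Z$ are all independent. For any $v_1,\dots,v_m\in\mathbb R^p$,*

$$
\Delta\Big(Z+\sum_i v_i\xi_i,\;Z+\sum_i v_iG_i\Big)\le C\Big\{\Big(\sum_{i,j}(v_i'v_j)^4\Big)^{1/2}+\sum_i\|v_i\|^6\Big\}. \tag{2.7}
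$$

*Proof.* Fix a Borel set $A$. The function $f(w)=P\{w+Z\in A\}$ is smooth. Let $D_i=v_i'\nabla$, and put

$$
L_i(t)=\exp\left(t\,v_i'Z-t^2\|v_i\|^2/2\right).
$$

From the form of the normal density,

$$
f(w+tv_i)=E\big[\mathbf 1_A(w+Z)L_i(t)\big],\qquad E\big[L_i(s)L_j(t)\big]=\exp(st\,v_i'v_j).
$$

Differentiate $k$ times at zero in each of the variables $s$ and $t$. This may be done under the expectations, because normal variables have all exponential moments. We obtain

$$
D_i^kf(w)=E\big[\mathbf 1_A(w+Z)L_i^{(k)}(0)\big],\qquad E\big[L_i^{(k)}(0)L_j^{(k)}(0)\big]=k!\,(v_i'v_j)^k .
$$

The Cauchy–Schwarz inequality now gives, for every $w$,

$$
|D_i^6f(w)|\le\sqrt{6!}\,\|v_i\|^6,\qquad \Big|\sum_iD_i^4f(w)\Big|\le\Big(4!\sum_{i,j}(v_i'v_j)^4\Big)^{1/2}. \tag{2.8}
$$

For $0\le\theta\le1$, let $\zeta_i$ equal $\xi_i$ with probability $\theta$ and $G_i$ otherwise, the choices being made independently. Put

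$$
U=\sum_i v_i\zeta_i,\qquad U_i=U-v_i\zeta_i,\qquad F(\theta)=Ef(U).
$$

We must bound $|F(1)-F(0)|$. The joint law of the $\zeta_i$ is a product of $m$ factors, each affine in $\theta$. By the product rule,

$$
F'(\theta)=\sum_iE\big[f(U_i+v_i\xi_i)-f(U_i+v_iG_i)\big].
$$

The vector $U_i$ is independent of $(\xi_i,G_i,\zeta_i)$. Expand about $U_i$ through order five, and bound the remainders by (2.8). The moments of $\xi_i$ and $G_i$ of orders $0,1,2,3$ and $5$ agree. So, with $\kappa=E\xi_1^4-3$,

$$
E\big[f(U_i+v_i\xi_i)-f(U_i+v_iG_i)\big]=\frac{\kappa}{24}\,ED_i^4f(U_i)+O(\|v_i\|^6).
$$

Since $E\zeta_i=0$ and $E\zeta_i^2=1$, a first order expansion of $D_i^4f$ about $U_i$ likewise gives

$$
ED_i^4f(U)=ED_i^4f(U_i)+O(\|v_i\|^6).
$$

The implied constants depend only on $E\xi_1^6$. Therefore

$$
F'(\theta)=\frac{\kappa}{24}\,E\sum_iD_i^4f(U)+O\Big(\sum_i\|v_i\|^6\Big).
$$

All the fourth derivatives are now evaluated at the same point, so the second bound in (2.8) applies. Integration over $\theta$ proves (2.7). ∎

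**Lemma 2.2.** *Let $S\subset\{1,\dots,n\}$, let the $B_i$ be i.i.d. Bernoulli variables with mean $\delta$, and put $\Gamma=\sum_{i\in S}(B_i-\delta)y_iy_i'$. For every $x>0$,*

$$
P\{\|\Gamma\|>x\}\le3ph^2/x^4 .
$$

*Proof.* With $b_i=B_i-\delta$,

$$
E\|\Gamma\|^4\le E\operatorname{tr}\Gamma^4=\sum_{i,j,k,l\in S}E(b_ib_jb_kb_l)\,h_{ij}h_{jk}h_{kl}h_{li}.
$$

A term vanishes unless its indices are equal in pairs, and the remaining terms are nonnegative. Since $|b_i|\le1$, the three pairings contribute at most

$$
2\sum_{i,j}h_{ii}h_{jj}h_{ij}^2+\sum_{i,j}h_{ij}^4\le3ph^2,
$$

by (1.1). Markov's inequality completes the proof. ∎

**Lemma 2.3.** *Assume (2.3), let $n\ge3$, and suppose that $\sum_{i\in S}y_iy_i'\ge I/4$. Put $\tau^2=cr^3/(32\log n)$. Then $\tau^2\le1/4$, and there is a random vector $V$, independent of $Z$, such that*

$$
\Delta\Big(\sum_{i\in S}y_i\xi_i,\;V+\tau Z\Big)\le\frac1n+Cph^2 .
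$$

*Proof.* Put $\delta=cr$ and $t=r/(2\sqrt{\log n})$, so that $\tau^2=\delta t^2/8$. By (2.3), $\delta\le1/4$, and hence $\tau^2\le1/4$.

Let $U$ be uniform on $[a-r,a+r]$, and let $G$ be an independent standard normal variable. The density of $U+tG$ is at most $1/(2r)$. This variable falls outside $[a-2r,a+2r]$ with probability at most

$$
P\{|tG|>r\}\le e^{-r^2/(2t^2)}=n^{-2}.
$$

Its conditional law $\nu$, given that it falls inside, thus has density at most $1/r$. By (2.3), $\delta\nu\le\mu$. So $\mu=\delta\nu+(1-\delta)\mu_0$ for some probability measure $\mu_0$.

Replacing $\nu$ by the unconditioned law of $U+tG$ changes this mixture by at most $n^{-2}$ in total variation. The new mixture is the law of $\eta+tBG$, where:

- $B$ is Bernoulli with mean $\delta$;
- $\eta$ has the law of $U$ given $B=1$, and the law $\mu_0$ given $B=0$;
- $G$ is independent of $(B,\eta)$.

Take independent copies $(B_i,\eta_i,G_i)$ of this triple. Then $\sum_{i\in S}y_i\xi_i$ is within $1/n$ in total variation of

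$$
\widetilde W=\sum_{i\in S}y_i(\eta_i+tB_iG_i).
$$

Given all the $(B_i,\eta_i)$, the vector $\widetilde W$ is normal with mean $m=\sum_{i\in S}y_i\eta_i$ and covariance $t^2\Sigma$, where $\Sigma=\sum_{i\in S}B_iy_iy_i'$. We have $E\Sigma\ge\delta I/4$. By Lemma 2.2 with $x=\delta/8$, the event $\{\Sigma\ge\delta I/8\}$ fails with probability at most $Cph^2$.

Let $Z$ and $Z^*$ be standard normal vectors, independent of each other and of the $(B_i,\eta_i)$. Define

$$
V=m+(t^2\Sigma-\tau^2I)^{1/2}Z^*
$$

on this event, and $V=0$ off it. On the event, $V+\tau Z$ and $\widetilde W$ have the same conditional law. Hence $\Delta(\widetilde W,V+\tau Z)\le Cph^2$. ∎

**Remark.** The abstract and introduction of [11] mention the condition $(p\log n)^{3/2}/n\to0$, which is slightly weaker than the first part of (N). The bound (2.1) covers this version too. Along with (1.3), use the off-diagonal part of (X2), in the form $\max_{i\ne j}|h_{ij}|=O((p\log n)^{1/2}/n)$. Then

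$$
Q\le nh^4+p\max_{i\ne j}h_{ij}^2=O(n^{-1/3}),\qquad ph^2\log^3n=O\big((p\log n)^3/n^2\big)\to0,
$$

so the right side of (2.1) tends to zero.

## 3. THE CONDITIONS ON THE SCORE AND THE DESIGN

We first derive the lower bound (2.3), which completes the proof of Theorem 2.1.

**Proposition 3.1.** *If (P) holds and $\psi(R)$ is not discrete, then the law of $\psi(R)$ dominates a positive multiple of Lebesgue measure on some interval.*

*Proof.* As a uniform limit of continuous functions, $\psi$ is continuous. The open set $\{g>0\}$ is a countable union of intervals. If $\psi$ were constant on each of them, $\psi(R)$ would be discrete. So there is an interval $[u,v]$ on which $g>0$ and for which $\psi(u)\ne\psi(v)$. Changing the signs of $\psi$ and $\psi_n$ if necessary, assume that $\psi(u)<\psi(v)$. Because $g/\psi_n'$ is finite, $\psi_n'$ has no zero in $[u,v]$. For large $n$ it is therefore positive there.

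Define $\lambda(E)=P\{R\in[u,v],\ \psi(R)\in E\}$, and define $\lambda_n$ in the same way from $\psi_n$. Then $\lambda_n\to\lambda$ weakly. By continuity of $\psi$, the measure $\lambda$ gives positive mass to every open subinterval of $(\psi(u),\psi(v))$. On $(\psi_n(u),\psi_n(v))$, the measure $\lambda_n$ has density

$$
q_n=(g/\psi_n')\circ\psi_n^{-1},
$$

which by (P) consists of at most $M+1$ monotone pieces.

Fix $M+1$ disjoint compact intervals of positive length in $(\psi(u),\psi(v))$. For each large $n$, the density $q_n$ is monotone on at least one of them. Hence there is one, say $J$, on which $q_n$ is monotone for infinitely many $n$.

For these $n$, the values of $q_n$ on the middle third of $J$ are at least the smaller of its averages over the two outer thirds. Weak convergence keeps those averages above some $c>0$ for large $n$. Thus, along a subsequence, $\lambda_n$ dominates $c$ times Lebesgue measure on the middle third. Integrating nonnegative continuous functions of compact support shows that the same is true of $\lambda$. ∎

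For random designs, only the leverages have to be checked.

**Proposition 3.2.** *Assume (XD) and $p<n$, and let $k=\lceil\log n\rceil$. With probability at least $1-1/n$,*

$$
h\le e^2\,\frac{s_+}{s_-}\cdot\frac{p+2k}{n}.
$$

*Proof.* Since $X'X\ge s_-\sum_jz_jz_j'$, we have $h_{ii}\le(s_+/s_-)\ell_i$, where $\ell_i=z_i'(\sum_jz_jz_j')^{-1}z_i$. This is a diagonal entry of the projection onto a uniformly distributed $p$-dimensional subspace of $\mathbb R^n$. It therefore has the beta distribution with parameters $p/2$ and $(n-p)/2$, and

$$
E\ell_i^k=\prod_{j=0}^{k-1}\frac{p+2j}{n+2j}\le\Big(\frac{p+2k}{n}\Big)^k .
$$

By Markov's inequality, $P\{\max_i\ell_i>e^2(p+2k)/n\}\le ne^{-2k}\le1/n$. ∎

**Proof of the Corollary.** Under (N), $\log n=o(p)$. So $h$ is at most a fixed multiple of $p/n$, except on an event of probability at most $1/n$. Apply (2.2) conditionally on the design, and average. ∎

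It remains to show why discrete scores are excluded.

**Proposition 3.3.**

(a) *If $\psi(R)$ is discrete, then for every sequence of designs and every $d>0$ there are sets $A_n$ and numbers $0<\varepsilon_n\le n^{-d}$ for which (1.5) holds and (1.4) fails.*

(b) *There is a pair $(\psi,g)$ that satisfies (P) for every $d>0$ and has $\psi(R)=\pm1$.*

(c) *For that pair, suppose that (X1) holds and that the first column of $X$ has entries in $n^{-K}\mathbb Z$, where $K\ge0$. If $d>K+1/2$, then there are sets $A_n$ for which (1.5) holds with $\varepsilon_n=n^{-d}$ and (1.4) fails.*

*Proof.* (a) The vector $W$ is discrete, so some finite set $A_n$ has $P\{W\in A_n\}\ge1/2$. Choose $\varepsilon_n\le n^{-d}$ so small that $P\{Z\in A_n(\varepsilon_n)\}\le1/n$. The condition on complements holds because $A_n^c(\varepsilon_n)\setminus A_n^c\subset A_n$, and $P\{Z\in A_n\}=0$.

(b) Let $g(r)=15(|r|-1)^2(2-|r|)^2$ for $1\le|r|\le2$, and let $g=0$ elsewhere. Let $\psi$ be smooth, odd and nondecreasing, with $\psi=1$ on $[1,\infty)$. Put

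$$
\psi_n(r)=\psi(r)+\tfrac12n^{-d-1}\arctan r .
$$

Then $\psi_n$ is bounded and strictly increasing, and $g(r)/\psi_n'(r)=2n^{d+1}(1+r^2)g(r)$. All parts of (P) follow.

(c) Let $\alpha$ be the first column of $(X'X)^{1/2}$. Then $\alpha'W=\sum_ix_{i1}\xi_i\in n^{-K}\mathbb Z$. So $W$ always lies in the null set

$$
A_n=\{w:\alpha'w\in n^{-K}\mathbb Z\}.
$$

This set consists of parallel hyperplanes spaced $n^{-K}/\|\alpha\|$ apart, and $\|\alpha\|=O(\sqrt n)$ by (X1). Hence $P\{Z\in A_n(n^{-d})\}=O(n^{K+1/2-d})\to0$. The complements are handled as in (a). ∎

**Remarks.** (1) The argument of [11] excludes discrete scores implicitly. Its characteristic function bound (2.17) must hold with one constant for all the approximations $\psi_n$, and this is impossible when $\psi(R)$ is discrete.

(2) Parts (a) and (b) refute the printed statement in the discrete case. Part (c) addresses the narrower reading in which $\varepsilon_n$ is exactly $n^{-d}$, and it applies, for example, to designs with an intercept.

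We only outline why (X1)–(X5) do not rule out lattice columns, since none of our results depends on this. Start with a design satisfying these conditions. Double it, which leaves the $y_i$ unchanged and gives room in (X3), and round its first column to multiples of $n^{-5}$. Each $y_i$ moves by $O(n^{-5})$. The exponents in (X4) and (X5) then change by $o(1)$, and the shifts in their cutoffs are absorbed by halving or doubling the free constants in those conditions.

(3) Proposition 3.3 concerns fixed designs. We make no claim about the unconditional corollary when $\psi(R)$ is discrete.
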